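\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Block}{\mathrm{Block}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\title{Tight Bounds on the Benefit of \\ Individual Privacy Accounting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An individual privacy filter charges each data element for its own contribution to a noisy sum, whereas a worst-case accountant charges everyone for the largest possible contribution. \citet{koskela2022} gave a tight individual filter for the Gaussian mechanism, but found that filtering hardly improved accuracy once the clipping constant was tuned. We determine how much it can gain over the \emph{best} algorithm that uses adaptive Gaussian sums with worst-case accounting. For $n$ data elements, $k$ steps and a Gaussian differential privacy budget $B$, the largest possible saving in the budget is a factor $\min\{\sqrt{k},\sqrt{n},\sqrt{nB}\}$, up to logarithms. Under a $q$th moment condition on the individual losses, the last two square roots become $q$th roots. The upper bound is a multiscale rejection sampler that reproduces the whole transcript of any filtered algorithm. The lower bound holds against arbitrary sum queries, also with subsampling. A variant separates sample complexities, $n$ versus nearly $n^{3/2}$, against accountants that charge by position in the dataset rather than by value. Finally, if the number of steps is unrestricted, the saving is exponential in $n^2B^2$.
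\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dwork2006} is commonly achieved by a sequence of noisy sums. Each data element contributes a vector, such as a gradient, Gaussian noise is added to the total, and the result determines the next query. Privacy filters \citep{rogers2016} allow the cost of each step to be chosen along the way. \citet{feldman2021} showed that one may run a separate filter for every data element, so that an element pays only for what it contributes. \citet{koskela2022} made this analysis tight for Gaussian noise using Gaussian differential privacy (GDP); the underlying composition theorem was found independently by \citet{smith2022}. Individual budgets go back to \citet{ebadi2015}, generalise parallel composition \citep{mcsherry2009}, and underlie on-device budgeting systems \citep{tholoniat2024}. \citet{regehr2026} and \citet{tran2026} have since characterised when exact accounting gives a valid filter beyond the Gaussian case.

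These works ask how private a given sequence of queries is. They leave open whether individual accounting lets us compute something that we could not compute otherwise. Experiments suggest that it may not: both \citet{feldman2021} and \citet{koskela2022} saw the gains mainly with suboptimal hyperparameters. Moreover, a competitor with a worst-case accountant can do much more than tune a clipping constant. It can adapt the noise, merge steps, or ask entirely different queries. We compare the two kinds of accounting when the competitor has all this freedom. To our knowledge, no upper bound better than the trivial factor $\sqrt{k}$ and no growing lower bound were known for this comparison.

The closest results concern local DP. \citet{joseph2019} studied the ratio between the summed per-step costs and the overall privacy of a protocol, and used pointer jumping to separate full from sequential interaction. \citet{joseph2020} obtained an exponential separation from the hidden layers problem \citep{braverman2013,ganor2016}. Our hard instances are adapted from theirs. The analysis has to differ, since a noisy sum mixes all the elements and makes them dependent given the transcript. Gaussian sums with worst-case accounting are the aggregation model of \citet{asi2026}, who prove a lower bound for selection by dividing the noise evenly among the users. An even division would lose the entire factor that we want to prove.

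Our simulation uses several known ideas: blockwise rejection sampling of transcripts \citep{barak2010,braverman2015}, testing a cheap draft as in speculative decoding \citep{leviathan2023}, and accepting on the basis of a noisy estimate of a likelihood ratio \citep{ceperley1999,beskos2005,chen2026}. What is new is the recursion over filter budgets, the estimate of the ratio from three sum queries, and the resulting cost bound.

\subsection{Our Contributions}

\begin{itemize}
\item We show that every individually filtered sequence of Gaussian sums can be simulated under worst-case accounting. The cost is governed by the clipping constants that the data would need in hindsight, and the clipping bias is removed (Theorem~\ref{thm:sim}). The bound does not depend on the dimension or on the data universe.

\item We prove a matching lower bound (Theorem~\ref{thm:lower}). Together these determine the largest benefit of individual accounting up to logarithmic factors, for every moment order $q\ge2$ (Theorem~\ref{thm:main}, our main result).

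\item We give a statistical problem that an individual filter solves with $n$ samples, while accounting by position needs nearly $n^{3/2}$ samples at the same privacy level (Theorem~\ref{thm:samples}). The problem can be cast as convex optimisation.

\item We show that a power of $\log k$ is needed in the upper bound. Without a limit on $k$, the benefit is exponential in $n^2B^2$ (Theorem~\ref{thm:exp}).
\end{itemize}

\section{Background}

\subsection{Gaussian Sums and Differential Privacy}

A dataset is denoted $X=(x_1,\ldots,x_n)\in\mathcal{X}^n$. Norms are Euclidean, $[z]_+=\max\{z,0\}$, and TV is the total variation distance. The letters $c$ and $C$ denote positive absolute constants that may change between statements.

Two distributions are \emph{$\mu$-indistinguishable} if no test tells them apart better than $\cN(0,1)$ can be told from $\cN(\mu,1)$. This implies $(\varepsilon,\delta)$-indistinguishability with $\varepsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}$. A mechanism is $\mu$-GDP if adding or removing an element gives $\mu$-indistinguishable outputs \citep{dong2022}.

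\begin{defn}
A \emph{protocol} with $k$ steps chooses at step $t$ a query $f_t:\mathcal{X}\to\mathbb{R}^{d_t}$, measurably in its coins and the earlier answers $y_{<t}$, and receives
$$
y_t=\sum\nolimits_{i=1}^n f_t(x_i)+Z_t,\qquad Z_t\sim\cN(0,I).
$$
Its output is a function of the coins and the transcript $y=(y_1,\ldots,y_k)$. It has \emph{individual budget} $B$, respectively \emph{worst-case budget} $B$, if on every transcript
$$
\sup\nolimits_x\sum\nolimits_t\norm{f_t(x)}^2\le B^2,\qquad\text{respectively}\qquad\sum\nolimits_t\sup\nolimits_x\norm{f_t(x)}^2\le B^2.
$$
\end{defn}

Other noise levels are obtained by scaling $f_t$. We call $\sup_x\norm{f_t(x)}^2$ the \emph{cost} of a query, and write $f_{\le t}(x)$ for the concatenation of $f_1(x),\ldots,f_t(x)$. When analysing a given protocol we condition on its coins. An individual filter enforces the individual budget $B$ by replacing $f_t(x)$ with
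\begin{equation}\label{eq:filter}
f_t(x)\,\one\{\norm{f_{\le t}(x)}\le B\}.
\end{equation}
The filtered gradient descent of \citet{feldman2021} and \citet{koskela2022} is a protocol with an individual budget.

\begin{thm}[\citealt{koskela2022,smith2022}]\label{thm:gdp}
Let two processes answer at each step with a Gaussian of identity covariance, with conditional means $m_t(y_{<t})$ and $m'_t(y_{<t})$. If $\sum_t\norm{m_t-m'_t}^2\le\mu^2$ on every transcript, then their transcripts are $\mu$-indistinguishable.
\end{thm}

Hence both kinds of budget give $B$-GDP. A worst-case budget $B$ is also an individual budget $B$, and an individual budget $B$ gives a worst-case budget $\sqrt{k}B$.

We use three standard facts.
\begin{enumerate}
\item[(F1)] A step can be split into $m$ steps with the query $f_t/\sqrt{m}$. The sum of their answers divided by $\sqrt m$ has the law of $y_t$, and neither budget changes.
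\item[(F2)] If the vectors $m_t$ are predictable and $\sum_t\norm{m_t}^2\le v$, then $S=\sum_t\langle m_t,Z_t\rangle$ is \emph{$v$-subgaussian}: $\E e^{zS}\le e^{z^2v/2}$ for all real $z$. Thus $\PP(|S|>z)\le2e^{-z^2/(2v)}$ for $z>0$.
\item[(F3)] Let $\Lambda=dP/dQ$. If samples from $Q$ are accepted with probability proportional to $\bar\Lambda\ge0$, the accepted sample is within TV distance $\E_Q|\bar\Lambda-\Lambda|$ of $P$. Indeed, normalising $\bar\Lambda$ changes it by $|1-\E_Q\bar\Lambda|\le\E_Q|\bar\Lambda-\Lambda|$ in $L^1(Q)$.
\end{enumerate}

\subsection{Informal Description: Groups, Drafts, Tests}

Suppose $B\le1$. A group of $1/B$ elements that spend their whole budgets in one step is just visible above the noise, and the dataset has room for $nB$ such groups. If the query for each group depends on the answer of the previous one, a worst-case accountant should have to pay $B^2$ per group. This suggests the factor $\sqrt{nB}$.

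For the converse, suppose that we have guessed a stretch of the transcript. All its queries are then known, and their concatenation costs at most $B^2$. So a guess can be tested at about the cost $B^2$, however long it is. Pure noise is a poor guess, since the true transcript can deviate from it by order $n^2B^2$ nats. We instead draft the stretch by simulating the same protocol under a filter of half the budget, restarted four times. Such a draft goes wrong only when a visible group has spent a constant share of its budget, and this cannot happen often.

\section{Simulation of Individual Filters}

\subsection{Notation and the Clipping Energy}

Fix a protocol with $k$ steps and individual budget $B$, a dataset and a transcript. We let step $t$ occupy the time interval $(t-1,t]$. For a real interval $I\subset(0,k]$ and $\lambda\ge0$, define
$$
\mu_i(I)^2=\int_I\norm{f_{\lceil t\rceil}(x_i)}^2\,dt,\qquad b(I,\lambda)=\sum\nolimits_i[\mu_i(I)-\lambda]_+.
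$$
Here $\mu_i(I)$ is the individual GDP loss of $x_i$ during $I$, and $b(I,\lambda)$ bounds the bias from clipping the concatenated contributions to norm $\lambda$. Let $\lambda(I)$ be the least $\lambda\ge0$ with $b(I,\lambda)\le1$. The \emph{clipping energy} is
$$
\cE=\sup\sum\nolimits_I\lambda(I)^2,
$$
where the supremum is over finite families of disjoint intervals. Splitting steps as in (F1) does not change it. For $2\le q<\infty$, put also
$$
S_q=\sum\nolimits_t\Big(\frac1n\sum\nolimits_i\norm{f_t(x_i)}^q\Big)^{2/q}.
$$
The individual budget always gives $S_2\le B^2$.

\begin{lem}\label{lem:moment}
We have $\cE\le(n\min\{B,1\})^{2/q}S_q$. In particular, $\cE\le nB^2\min\{B,1\}$.
\begin{proof}
If $\lambda=\lambda(I)>0$, then $1=b(I,\lambda)\le\lambda^{1-q}\sum_i\mu_i(I)^q$ and $\lambda\le\max_i\mu_i(I)\le B$. These give $\lambda^q\le\min\{B,1\}\sum_i\mu_i(I)^q$. By Minkowski's inequality with exponent $q/2$,
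$$
\Big(\sum\nolimits_i\mu_i(I)^q\Big)^{2/q}\le\int_I\Big(\sum\nolimits_i\norm{f_{\lceil t\rceil}(x_i)}^q\Big)^{2/q}dt.
$$
Summing over the intervals proves the claim.
\end{proof}
\end{lem}

\subsection{The Algorithm}

Fix $\eta\in(0,1/2)$ and $0\le E\le nB^2$. Datasets have at most $n$ elements. Set
\begin{equation}\label{eq:L}
L=\Big\lceil C\log\frac{nk(2+B)}{\eta}\Big\rceil,\qquad\theta=L^{-2},\qquad M=\lceil2L^5(1+E/B^2)\rceil.
\end{equation}
Split every step into $\lceil(nB/\theta)^2\rceil$ steps, so that $\norm{f_t(x)}\le\theta/n$, and let $T$ be the new number of steps. Let $a_j=2^{-j}B$, and let $D\ge0$ be the least integer with $na_D\le\theta$. The numbers $D$, $\log T$ and $\log M$ are $\mathcal{O}(\log(nk(2+B))+\log L)$. Hence, for $C$ large enough,
\begin{equation}\label{eq:params}
L\ge\max\{1032,\ 12(D+1),\ \log_2T+2\},\qquad 30M8^D\sqrt n\,e^{-L/2}\le\eta.
\end{equation}

The procedure $\Block_j$ (Algorithm~\ref{alg}) takes a protocol $f$ with individual budget $a=a_j$ and returns an initial part of its transcript. To decide where to stop, it monitors
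$$
\Psi_t=\sum\nolimits_i\phi_t(x_i),\qquad\phi_t(x)=\big[\norm{f_{\le t}(x)}-a/4\big]_+,
$$
along the draft, using the tree mechanism \citep{dwork2010,chan2011}. The increments of $\phi_t(x)$ are nonnegative and sum to at most $a$. We set them to zero beyond the draft. A single query releases the total increment over each dyadic interval of $[T]$, with noise of standard deviation $\theta/(2L)$. There are at most $L$ dyadic levels, so this query costs at most $4a^2L^3/\theta^2=4a^2L^7$. Adding at most $L$ entries gives $\Psi_t+\zeta_t$, where $\zeta\in\mathbb{R}^T$ has a fixed Gaussian law and is independent of the draft. We call $\zeta$ \emph{good} if $\max_t|\zeta_t|\le\theta$. This fails with probability at most $2Te^{-2L}\le2e^{-L}$.

\begin{algorithm}[ht!]
\caption{$\Block_j$}\label{alg}
\begin{algorithmic}
\STATE Input: a protocol $f$ with individual budget $a=a_j$, $T'\le T$ steps and $\norm{f_t(x)}\le\theta/n$. If $T'=0$, return the empty transcript.
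\REPEAT
\STATE \textbf{Draft.} If $j=D$, set $g_t=0$ and $\tau=T'$, and draw $y_1,\ldots,y_{T'}$ from $\cN(0,I)$. Otherwise set $t_0=0$ and, for $l=1,\ldots,4$, do the following. Continue $f$ from $y_{\le t_{l-1}}$ under the filter \eqref{eq:filter} with a fresh budget $a/2$. Call $\Block_{j+1}$ on this protocol and append the result as the answers $y_t$, $t_{l-1}<t\le t_l$. Let $g_t$ be the filtered queries at these steps.
\STATE \textbf{Cut.} If $j<D$, run the monitor. Let $\tau$ be the first $t\in[t_4]$ with $\Psi_t+\zeta_t\ge2\theta$, or $t_4$ if there is none.
\STATE \textbf{Test.} Let $h=f_{\le\tau}-g_{\le\tau}$ and draw $\xi\sim\cN(0,2I)$. With $\mathrm{clip}$ the projection onto $[-2a\sqrt L,2a\sqrt L]$, make the queries
\begin{align*}
\nu&=\textstyle\sum_i g_{\le\tau}(x_i)+Z',\qquad Z'\sim\cN(0,I),\\
A_1&=\textstyle\sum_i\mathrm{clip}\langle h(x_i),y_{\le\tau}-\nu\rangle+\cN(0,\theta^2),\\
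A_2&=\textstyle\sum_i\mathrm{clip}\langle h(x_i),\xi\rangle+\cN(0,\theta^2).
\end{align*}
\STATE Let $W$ be the projection of $e^{A_1}\cos A_2$ onto $[1-1/L,1+1/L]$. Accept with probability $W/(1+1/L)$.
\UNTIL{the draft is accepted}
\RETURN $y_{\le\tau}$.
\end{algorithmic}
\end{algorithm}

We call one pass through the loop a \emph{trial}. Apart from its recursive calls, a trial costs at most $a^2(4L^7+1+8L^5)$, and we charge it the larger amount $5a^2L^7$. Whatever happens during a trial, it is rejected with probability at most $2/L$.

\subsection{Analysis of the Simulation}

We first describe the distribution that $\Block_j$ aims at. A \emph{seed} of level $D$ is empty. A seed of level $j<D$ is a tuple $\omega=(\zeta,\omega_1,\ldots,\omega_4)$ of independent components, where $\zeta$ is a monitor error and the $\omega_l$ are seeds of level $j+1$. Define $\tau_D(f,y,\omega)=T'$. For $j<D$, let $\tau_j(f,y,\omega)$ be the value of $\tau$ given by the Draft and Cut steps when the answers are read from $y$, the $l$th recursive call ends according to $\tau_{j+1}$ with seed $\omega_l$, and the monitor error is $\zeta$.

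For fixed $X$ and $\omega$, induction shows that $\tau_j$ and the $t_l$ are stopping times of $y$ and that the $g_t$ are predictable. The \emph{ideal block} is $y_{\le\tau_j(f,y,\omega)}$, where $y$ is a true transcript of $f$ on $X$ and $\omega$ is an independent seed.

\begin{lem}\label{lem:law}
The output of $\Block_0$ is within TV distance $20\cdot8^D\sqrt n\,e^{-L/2}$ of the ideal block.
\begin{proof}
Consider first a trial of level $j$ whose recursive calls return ideal blocks. Let $Q$ be the law of $(\omega,y_{\le\tau})$ in this trial, and let $P$ be its law in the ideal block. Under $Q$, given $\omega$ and the past, each residual $Z_t=y_t-\sum_ig_t(x_i)$ is a standard Gaussian. The seed has the same law under $P$ and $Q$, and $\tau$ is a stopping time. Writing $Z=Z_{\le\tau}$ and $\bar h=\sum_ih(x_i)$, we therefore have
$$
\Lambda=\frac{dP}{dQ}=\exp\big(\langle\bar h,Z\rangle-\norm{\bar h}^2/2\big).
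$$
Let $A_1^\circ,A_2^\circ$ be the answers without clipping, and put $W^\circ=e^{A_1^\circ}\cos A_2^\circ$. Since $y_{\le\tau}-\nu=Z-Z'$, these answers are independent given $(\omega,y_{\le\tau})$, with
$$
A_1^\circ\sim\cN\big(\langle\bar h,Z\rangle,\ \norm{\bar h}^2+\theta^2\big),\qquad A_2^\circ\sim\cN\big(0,\ 2\norm{\bar h}^2+\theta^2\big).
$$
Consequently
\begin{equation}\label{eq:unbiased}
\E[W^\circ\mid\omega,y_{\le\tau}]=e^{\langle\bar h,Z\rangle+\norm{\bar h}^2/2+\theta^2/2}\cdot e^{-\norm{\bar h}^2-\theta^2/2}=\Lambda.
\end{equation}

We next bound $\bar h$. If $j=D$, then $\norm{\bar h}\le na_D\le\theta$. If $j<D$, fix a seed whose first component $\zeta$ is good. Then $\Psi_{\tau-1}\le3\theta$. One step adds at most $\theta$, so $\Psi_\tau\le4\theta$. An element with $\norm{f_{\le\tau}(x)}\le a/2$ is not filtered up to time $\tau$ and has $h(x)=0$. Any other element has $\norm{h(x)}\le\norm{f_{\le\tau}(x)}\le2\phi_\tau(x)$. Hence $\norm{\bar h}\le8\theta$ on every transcript.

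Given such a seed, (F2) shows that $A_1^\circ$ and $A_2^\circ$ are $129\theta^2$-subgaussian, and that each of the at most $2n$ clipped inner products is $2a^2$-subgaussian before clipping. So, except with probability $(4n+4)e^{-L}$, no clipping occurs and $|A_1^\circ|,|A_2^\circ|\le1/(2L)$. In that case $W=W^\circ$. Also $\E(W-W^\circ)^2\le2(4+e^{258\theta^2})\le12$. By the Cauchy--Schwarz inequality,
$$
\E\big[|W-W^\circ|\ \big|\ \omega\big]\le10\sqrt n\,e^{-L/2}.
$$
Put $\bar\Lambda=\E[W\mid\omega,y_{\le\tau}]\le2$. Since $\E_Q[\Lambda\mid\omega]=1$, seeds with a bad $\zeta$ contribute at most $6e^{-L}$ to $\E_Q|\bar\Lambda-\Lambda|$. By \eqref{eq:unbiased} and (F3), the accepted draft is within $16\sqrt n\,e^{-L/2}$ of the ideal block.

Finally, let $e_j$ be the supremum of the TV error of $\Block_j$ over its inputs, with $e_{D+1}=0$. The expected number of trials is at most $2$, so the expected number of recursive calls is at most $8$. Coupling each call with an ideal block gives $e_j\le8e_{j+1}+16\sqrt n\,e^{-L/2}$, and the claim follows.
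\end{proof}
\end{lem}

\begin{lem}\label{lem:cost}
Write the total charge of a call of $\Block_j$ as $5a_j^2L^7K_j$. Then $\E e^{K_0/L}\le e$ for every input.
\begin{proof}
Let $\Phi_j$ be the supremum of $\E e^{K_j/L}$ over inputs, with $\Phi_{D+1}=1$. Since $a_{j+1}^2=a_j^2/4$, a trial adds $U=1+\frac14\sum_{l=1}^4K_{j+1}^{(l)}$ to $K_j$. Jensen's inequality, applied to each call given the past, bounds the conditional mean of $e^{U/L}$ by $\psi=e^{1/L}\Phi_{j+1}$. Given $U$, the trial is rejected with probability at most $2/L$. Summing over the index of the last trial,
$$
\Phi_j\le\sum\nolimits_{m\ge1}(2/L)^{m-1}\psi^m .
$$
If $\psi\le e$, this gives $\log\Phi_j\le\log\Phi_{j+1}+12/L$. By downward induction and \eqref{eq:params}, $\log\Phi_j\le12(D+1-j)/L\le1$.
\end{proof}
\end{lem}

\begin{lem}\label{lem:progress}
Cut $M$ consecutive ideal blocks of level $0$ from a true transcript. If all monitor errors in their seeds are good and $\cE\le E$, then the blocks cover the transcript.
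\begin{proof}
For $j<D$, call an interval $I$ a \emph{$j$-burst} if $b(I,a_j/4)\ge\theta$ for the original protocol, and give it the weight $a_j^2$. We claim that a block of level $j$ that ends before the last step contains disjoint bursts of total weight at least $a_j^2$. For $j=D$ there is no such block. If $j<D$ and $\tau<t_4$, then $\Psi_\tau\ge\theta$. Filtering only reduces norms, so the block is itself a $j$-burst. If $\tau=t_4$, each of its four sub-blocks supplies the weight $a_j^2/4$ by induction. This proves the claim. So if the $M$ blocks do not cover the transcript, it has disjoint bursts of total weight at least $MB^2\ge2L^5(B^2+E)$.

We now bound this weight by the clipping energy. Put $\lambda=a_j/4$, and let an interval $U$ contain $L^4$ disjoint $j$-bursts $I_l$. Let $z_i$ be the vector with entries $z_{il}=[\mu_i(I_l)-\lambda]_+$. If $z_i\ne0$, then
$$
\mu_i(U)^2\ge\sum\nolimits_{l:z_{il}>0}(z_{il}+\lambda)^2\ge(\norm{z_i}+\lambda)^2.
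$$
Hence $b(U,\lambda)\ge\sum_i\norm{z_i}\ge L^{-2}\sum_{i,l}z_{il}\ge L^2\theta=1$. The function $b(U,\cdot)$ is strictly decreasing where it is positive, so $\lambda(U)\ge a_j/4$.

Grouping consecutive $j$-bursts shows that there are at most $L^4(16\cE/a_j^2+1)$ disjoint ones. The total weight is thus at most $L^4(16D\cE+\frac43B^2)<2L^5(B^2+\cE)$. This contradicts $\cE\le E$.
\end{proof}
\end{lem}

We can now state the simulation theorem.

\begin{thm}\label{thm:sim}
Let a protocol have $k$ steps and individual budget $B$. Let $n\ge1$, $E\ge0$, $\eta\in(0,1/2)$, and let $L$ be as in \eqref{eq:L}. There is a protocol with worst-case budget
$$
L^7\sqrt{B^2+E}
$$
whose output, on every dataset of at most $n$ elements, is within TV distance $\eta+\PP(\cE>E)$ of the original transcript. In particular, the worst-case budget $L^7B\sqrt{1+n\min\{B,1\}}$ always suffices for TV distance $\eta$.
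\begin{proof}
By Lemma~\ref{lem:moment} we may assume $E\le nB^2$. Call $\Block_0$ a total of $M$ times, each time on the protocol continued from the transcript produced so far. Abort before any trial that would take the total charge above
$$
10ML^8B^2\le30L^{13}(B^2+E)\le L^{14}(B^2+E).
$$
This enforces the worst-case budget on every transcript, and it limits the number of trials to $2ML4^D$.

An abort requires the $M$ values of $K_0$ to sum to more than $2ML$. By Lemma~\ref{lem:cost} and Markov's inequality, this has probability at most $e^{-M}\le e^{-L}$. By Lemma~\ref{lem:law}, replacing the calls with ideal blocks changes the law by at most $20M8^D\sqrt n\,e^{-L/2}$. Ideal blocks end at stopping times, so they can be cut consecutively from one true transcript. Their seeds contain at most $M4^D$ monitor errors. By Lemma~\ref{lem:progress}, they cover the transcript except with probability $2M4^De^{-L}+\PP(\cE>E)$. The error bound follows from \eqref{eq:params}, and the last claim from Lemma~\ref{lem:moment}.
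\end{proof}
\end{thm}

The simulator uses the original protocol as a black box that maps a history to the next query. It evaluates this map a number of times polynomial in $n$, $k$, $B$ and $\log(1/\eta)$.

\section{Lower Bounds via Pointer Chasing}

Let $u_1,\ldots,u_r:[N]\to[N]$ be independent uniformly random tables. Put $v_1=1$ and $v_{j+1}=u_j(v_j)$. The task is to find $v_{r+1}$ \citep{nisan1993}. As in \citet{joseph2019}, each data element holds one table: it is a pair $(j,u_j)$.

Suppose that each pair occurs at least $s$ times. Starting from $\hat v_1=1$, ask
\begin{equation}\label{eq:chase}
f_t(j,u)=B\,\one\{j=t\}\,\mathbf{e}_{u(\hat v_t)}\in\mathbb{R}^N,\qquad t=1,\ldots,r,
\end{equation}
where $\mathbf{e}_v$ is a standard basis vector, and let $\hat v_{t+1}$ be the index of the largest coordinate of $y_t$. This protocol has individual budget $B$. If $s^2B^2\ge12\log N$ and $r\le N$, it fails with probability at most $rNe^{-s^2B^2/4}\le1/N$.

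\subsection{A Speed Limit for Noisy Sums}

The next lemma says that any successful protocol must pay for most of the pointers one after another. We give half of the noise a role shared by all tables, and use the other half to decouple them.

\begin{lem}\label{lem:speed}
Let $y_t=Z_t+\sum_{j=0}^rV_{j,t}$ for $t\le T$. Given the tables and the past, assume that the summands are independent, that $Z_t\sim\cN(0,I)$, and that the law of $V_{j,t}$ depends only on $(u_j,y_{<t})$, or only on $y_{<t}$ if $j=0$. For $j\ge1$, let $\kappa_{j,t}$ be a function of $y_{<t}$ such that, for every $u_j$,
$$
\mathrm{KL}\big(V_{j,t}+\cN(0,I/2)\ \big\Vert\ \cN(0,I/2)\big)\le\kappa_{j,t}.
$$
Suppose that $N$ is sufficiently large, $r\le N^{1/8}$, and $\sum_t\E\norm{V_{j,t}}^2\le N^{1/8}$ for $j\ge1$. Let $\hat v$ be a function of the transcript. Then, outside an event of probability $1/5$, the equality $\hat v=v_{r+1}$ implies that there are times $0=\tau_0<\dots<\tau_r\le T$ with
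\begin{equation}\label{eq:slow}
\sum\nolimits_{\tau_{j-1}<t\le\tau_j}\kappa_{j,t}>\frac{\log N}{100}\qquad\text{for more than half of the }j\in[r].
\end{equation}
\begin{proof}
Write $Z_t=\sum_{j=0}^rZ_{j,t}$ with independent Gaussian terms, of covariance $I/2$ for $j=0$ and $I/(2r)$ otherwise. Put $R_{j,t}=V_{j,t}+Z_{j,t}$. At each step, \emph{observer $j$} sees the sum $R_{0,t}+\dots+R_{j,t}$ and each of $R_{j+1,t},\ldots,R_{r,t}$. Let $\cG_{j,t}$ be what it has seen up to time $t$. Then $\cG_{j,t}\subset\cG_{j-1,t}$, and observer $r$ sees exactly the transcript. Define
$$
\pi_{j,t}(w)=\PP(v_{j+1}=w\mid\cG_{j,t}),\qquad\tau_j=\min\{t\le T:\pi_{j,t}(v_{j+1})\ge N^{-1/2}\},
$$
with $\min\emptyset=\infty$. Note that $\tau_0=0$.

Fix $j\ge1$ and put $\bar\tau=\min\{\tau_{j-1},T\}$. The likelihood of $\cG_{j-1,t}$ is a product of one factor for $(u_1,\ldots,u_{j-1})$ and one for each later table. So, given $\cG_{j-1,t}$, the table $u_j$ is independent of the other tables. Its posterior
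$$
\rho_t(v,w)=\PP(u_j(v)=w\mid\cG_{j-1,t})
$$
depends only on $y_{<t}$ and $R_{j,\le t}$.

\emph{The relevant entry is still unknown at time $\bar\tau$.} Say that $v$ is \emph{exposed} at the first time when $N\rho_t(v,u_j(v))\ge e^2$. The function $\varphi(z)=z\log z-z+1$ is convex, and $\varphi(z)\ge z\one\{z\ge e^2\}$. Stopping each martingale $N\rho_t(v,w)$ when it first reaches $e^2$, we get for the mutual information
$$
\mathrm{I}(u_j(v);\cG_{j-1,T})=\frac1N\sum\nolimits_w\E\,\varphi(N\rho_T(v,w))\ge\PP(v\text{ is ever exposed}).
$$
The entries of $u_j$ are independent. So the expected number of exposed entries is at most
$$
\mathrm{I}(u_j;\cG_{j-1,T})\le r\sum\nolimits_t\E\norm{V_{j,t}}^2\le N^{1/4},
$$
where we compared with the process in which $V_{j,t}=0$, using the chain rule and convexity of KL.

Whether $v$ is exposed at time $t$ is determined by $(\cG_{j-1,t-1},u_j,R_{j,t})$. Given these, $v_j$ has the law $\pi_{j-1,t-1}$. For $1\le t\le\bar\tau$ we have $\pi_{j-1,t-1}(v_j)<N^{-1/2}$. Summing over $v$ and $t$,
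\begin{equation}\label{eq:fresh}
\PP\big(N\rho_{\bar\tau}(v_j,v_{j+1})\ge e^2\big)\le N^{-1/2}N^{1/4}=N^{-1/4}.
\end{equation}

\emph{Learning it afterwards is slow.} Let $\mathcal{L}_t$ be the set of $w$ with $\pi_{j,t'}(w)\ge N^{-1/2}$ for some $t'\le t$. The maximal inequality for nonnegative martingales gives $\E|\mathcal{L}_T|\le N^{1/2}$. Let $\sigma_j$ be the last $t\le T$ with $\sum_{\bar\tau<t'\le t}\kappa_{j,t'}\le(\log N)/100$. For $\sigma\in\{\bar\tau,\sigma_j\}$, consider the event
$$
F_\sigma=\big\{v_{j+1}\in\mathcal{L}_\sigma,\ \ |\mathcal{L}_\sigma|\le N^{3/4},\ \ N\rho_{\bar\tau}(v_j,v_{j+1})<e^2\big\}.
$$
By \eqref{eq:fresh} and Markov's inequality, $\PP(\tau_j\le\sigma)\le\PP(F_\sigma)+2N^{-1/4}$.

Let $Q$ be the law obtained by setting $V_{j,t}=0$ for $t>\bar\tau$, with $\pi$ and $\rho$ kept as the same functions of the observations. Under $Q$, condition on the tables other than $u_j$, on $\cG_{j-1,\bar\tau}$, and on the later observations of observer $j$. This fixes $v_j$ and $\mathcal{L}_\sigma$, and leaves $v_{j+1}$ with the law $\rho_{\bar\tau}(v_j,\cdot)$. Hence $Q(F_\sigma)\le e^2N^{-1/4}$. The two laws agree up to time $\bar\tau$, so
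$$
\PP(\tau_j\le\bar\tau)\le10N^{-1/4}.
$$
Now restrict both laws to the tables, $\cG_{j-1,\bar\tau}$ and $\cG_{j,\sigma_j}$. After $\bar\tau$, the term $V_{j,t}$ is seen only through a sum that contains $Z_{0,t}$. Since $\kappa_{j,t}$ is predictable, the chain rule bounds $\mathrm{KL}(\PP\Vert Q)$ by $(\log N)/100$. Data processing gives
$$
\PP(F_{\sigma_j})\le\frac{(\log N)/100+\log2}{(\log N)/4-2},
$$
and therefore $\PP(\tau_j\le\sigma_j)\le1/20$ for large $N$.

\emph{Conclusion.} We exclude three events. The event that $\hat v=v_{r+1}$ and $\tau_r=\infty$ has probability at most $N^{-1/2}$. The event that $\tau_j\le\min\{\tau_{j-1},T\}$ for some $j$ has probability at most $10N^{-1/8}$. The event that $\tau_j\le\sigma_j$ for at least half of the $j$ has probability at most $1/10$. Outside these, success implies $\tau_0<\dots<\tau_r\le T$ and \eqref{eq:slow}.
\end{proof}
\end{lem}

We let the competing protocol also use Poisson subsampling, as DP-SGD does. At step $t$ it picks a rate $\gamma_t\in[1/n,1]$ and a query with $\Delta_t=\sup_x\norm{f_t(x)}$, where $\Delta_t\le1$ if $\gamma_t<1$. We charge it only $\gamma_t^2\Delta_t^2$. This is lenient, since $\gamma_t^2\Delta_t^2/2$ is a lower bound on the worst-case KL divergence of the step.

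\begin{thm}\label{thm:lower}
Let the dataset consist of $s$ copies of each pair $(j,u_j)$ and $n-rs$ copies of a fixed dummy element. Let $N\ge n^{20}$ be sufficiently large. If on every transcript
$$
\sum\nolimits_t\gamma_t^2\Delta_t^2\le\frac{r\log N}{1800\,s^2},
$$
then the protocol finds $v_{r+1}$ with probability at most $1/5$.
\begin{proof}
We have $V_{j,t}=Kf_t(j,u_j)$ with $K\sim\mathrm{Bin}(s,\gamma_t)$, and the dummies give $V_{0,t}$. We claim that $\kappa_{j,t}=9s^2\gamma_t^2\Delta_t^2$ is admissible in Lemma~\ref{lem:speed}. Drop the index $t$. If $s\gamma\ge1/2$, convexity bounds the divergence by $\E K^2\Delta^2\le3s^2\gamma^2\Delta^2$.

If $s\gamma<1/2$, then $\Delta\le1$, and we split the mixture according to whether $K\ge2$. That part contributes at most $\E[K^2\one\{K\ge2\}]\Delta^2\le2\E[K(K-1)]\Delta^2\le2s^2\gamma^2\Delta^2$. The other part contributes at most its $\chi^2$-divergence $p^2(e^{2\Delta^2}-1)\le7p^2\Delta^2$, where $p=\PP(K=1\mid K\le1)\le s\gamma$. This proves the claim.

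As $\gamma_t\ge1/n$, we also have
$$
\sum\nolimits_t\E\norm{V_{j,t}}^2\le(s^2+sn)\,\E\sum\nolimits_t\gamma_t^2\Delta_t^2\le n^2\log N\le N^{1/8}.
$$
So Lemma~\ref{lem:speed} applies. Finally, \eqref{eq:slow} would give $9s^2\sum_t\gamma_t^2\Delta_t^2>(r\log N)/200$, contrary to the assumption.
\end{proof}
\end{thm}

\subsection{Individual vs.\ Worst-Case Accounting: The Largest Benefit}

\begin{defn}
The \emph{gain} $G_q(n,B,k)$ is the infimum of all $g$ with the following property. For every protocol with at most $k$ steps and individual budget $B$, on any universe, some protocol with worst-case budget $gB$ reproduces its transcript within TV distance $1/10$ on every dataset of size $n$ for which $S_q\le B^2$ almost surely. The second protocol may have any finite number of steps.
\end{defn}

For $q=2$ the condition on the dataset always holds, so $G_2$ is the unrestricted gain.

\begin{thm}\label{thm:main}
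Let $n\ge2$, $k\ge1$, $2\le q<\infty$ and $nB\ge C\sqrt{\log n}$. Put
$$
g=\min\big\{\sqrt k,\ (n\min\{B,1\})^{1/q}\big\}.
$$
Then
$$
\frac{c\,g}{\log^{1/4}n}\ \le\ G_q(n,B,k)\ \le\ C\,g\,\log^7\big(nk(2+B)\big).
$$
\begin{proof}
Running the protocol itself shows that $G_q\le\sqrt k$. The other upper bound follows from Lemma~\ref{lem:moment} and Theorem~\ref{thm:sim}, with $E=(n\min\{B,1\})^{2/q}B^2\ge B^2$.

For the lower bound, take a large absolute constant $C_0\le C$ and set
$$
s=\lceil C_0\sqrt{\log n}/B\rceil\le n,\qquad N=\lfloor e^{s^2B^2/12}\rfloor,\qquad r=\min\{k,\lfloor(n/s)^{2/q}\rfloor\}.
$$
Then $rs\le n$, and $N$ meets the conditions of Theorem~\ref{thm:lower}. Run \eqref{eq:chase} on the datasets of that theorem, with zero contributions from the dummies. It has $S_q=rB^2(s/n)^{2/q}\le B^2$ and succeeds with probability at least $1-1/N$. Any simulation of it succeeds with probability above $1/5$. By Theorem~\ref{thm:lower}, the squared worst-case budget of the simulation exceeds $r\log N/(1800s^2)\ge crB^2$. The claim follows since $s\le2C_0\sqrt{\log n}/\min\{B,1\}$.
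\end{proof}
\end{thm}

The protocol \eqref{eq:chase} uses each element only once. Thus, up to logarithms, the most elaborate use of an individual filter gains no more than the best case of adaptive parallel composition.

\textbf{Example: private gradient descent.} Suppose that at each step the $L^q$ norm of the gradient lengths over the dataset is at most $K$ times their $L^2$ norm. Then $S_q\le K^2B^2$, and Theorem~\ref{thm:sim} limits the benefit of filtering to $Kn^{1/q}$ times logarithms. For subexponential gradient lengths we may take $q$ and $K$ of order $\log n$, and the benefit is polylogarithmic. This agrees qualitatively with the experiments of \citet{koskela2022}, although our logarithmic factors are too large for numerical predictions.

\subsection{Fewer Samples for the Same Privacy}

Many algorithms save privacy by using an element only at certain steps, according to its position in the dataset. To cover these, allow the answers $y_t=\sum_if_{t,i}(x_i)+Z_t$. We say that such a protocol has \emph{positional budget} $B$ if $\sum_t\sup_x\norm{f_{t,i}(x)}^2\le B^2$ for every $i$ and every transcript. This includes worst-case accounting, fixed or adaptively chosen batches, and matrix mechanisms with a nonnegative strategy matrix \citep{choquette2023}. Under replacement of one element, positional and individual budgets $B$ both give $2B$-GDP.

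\begin{thm}\label{thm:samples}
Fix $B>0$ and $0<\alpha<1/2$. Let $N=\lceil\exp(r^{2\alpha})\rceil$, and draw the elements independently and uniformly from $\{(j,u_j):j\in[r]\}$. As $r\to\infty$, a protocol with individual budget $B$ finds $v_{r+1}$ with probability $1-o(1)$ from $\lceil8r^{1+\alpha}/B\rceil$ samples. Every protocol with positional budget $B$ and at most $r^{3/2}$ samples succeeds with probability at most $1/5+o(1)$.
\end{thm}

The proof is given in Appendix~\ref{app:samples}. Its main point is that a private protocol cannot learn well enough which positions hold the table that it needs next.

\begin{remark}
The exponent $3/2$ is optimal for algorithms whose accuracy depends only on the noise level of the averages. Run such an algorithm on $n'$ elements with its queries scaled by $n/n'$. Its individual budget becomes $nB/n'$. By Theorem~\ref{thm:sim}, the worst-case budget $B$ suffices once $n'$ exceeds $n\sqrt{1+nB}$ by a polylogarithmic factor.
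\end{remark}

\begin{remark}
The separation occurs for gradients of a convex loss. Let $w_1=\mathbf{e}_1$, and let $w_2,\ldots,w_{r+1}\in\mathbb{R}^N$ be nonnegative with coordinate sums at most $1$. The loss
$$
\ell(w;(j,u))=\max\nolimits_v\,[w_{j,v}-w_{j+1,u(v)}]_+
$$
is convex and $\sqrt2$-Lipschitz. Its minimal risk is $0$, and a risk below $1/(2r)$ forces $w_{r+1,v_{r+1}}>1/2$, which reveals $v_{r+1}$. Consider the iterate with $w_j=\mathbf{e}_{v_j}$ for $j\le t$ and $w_j=0$ for $j>t$. Elements with $j\ne t$ have subgradient zero there. Those with $j=t$ have a subgradient whose block $t+1$ is $-\mathbf{e}_{v_{t+1}}$. So filtered noisy gradients implement \eqref{eq:chase}, at a loss of a factor $\sqrt2$.
\end{remark}

\section{Unbounded Number of Steps}

An individual filter can run for arbitrarily many steps, as long as each element is rarely active. The logarithmic dependence on $k$ then takes over.

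\begin{thm}\label{thm:exp}
If $n\ge2$ and $nB\ge C$, then
$$
e^{cn^2B^2}\ \le\ \sup\nolimits_kG_2(n,B,k)\ \le\ e^{Cn^2B^2}\sqrt{\log n}.
$$
The lower bound is attained with $\log k\le e^{n^2B^2}$.
\end{thm}

In particular, the factor $\log^7k$ in Theorem~\ref{thm:main} cannot be replaced by $(\log k)^{o(1)}$. The proof is given in Appendix~\ref{app:exp}. In the hard instance, all elements are active at a single hidden step, whose index is too long to communicate.

\section{Conclusions}

We have determined, up to logarithmic factors, how much individual accounting can save for adaptive Gaussian sums. At a constant privacy level and with polynomially many steps, the largest saving is a factor $\sqrt n$ in the budget, and no choice of clipping constants or queries removes it. When the individual losses have light tails, the saving is only polylogarithmic.

The simulation needs to evaluate the protocol on drafted histories, so it does not apply to an outside analyst who must be answered online. We have not optimised its logarithmic factors. It remains open whether the upper bound extends to individual filters for the subsampled Gaussian mechanism.

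\appendix

\section{Proof of the Sample Complexity Separation}\label{app:samples}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
With $\lceil8r^{1+\alpha}/B\rceil$ samples, a Chernoff bound shows that every pair occurs at least $s=4r^\alpha/B$ times with probability $1-o(1)$. Since $s^2B^2\ge12\log N$ for large $r$, the protocol \eqref{eq:chase} succeeds with probability $1-o(1)$.

For the lower bound, let $n\le r^{3/2}$. Let $J_i\in[r]$ be the label of $x_i$, and put $\Delta_{t,i}=\sup_x\norm{f_{t,i}(x)}$. Given the labels, Lemma~\ref{lem:speed} applies with
$$
\kappa_{j,t}=\Big(\sum\nolimits_{i:J_i=j}\Delta_{t,i}\Big)^2,
$$
because $\sum_t\norm{V_{j,t}}^2\le n^2B^2\le N^{1/8}$ for large $r$. It remains to show that times satisfying \eqref{eq:slow} exist only with probability $o(1)$.

For a real interval $I$, put $w_i(I)^2=\int_I\Delta_{\lceil t\rceil,i}^2\,dt$, and call $\sum_iw_i(I)^2$ its weight. Cut the time axis into $r$ intervals $I_1,\ldots,I_r$ of equal weight, which is at most $nB^2/r$. These intervals are functions of the transcript. If \eqref{eq:slow} holds, one of the stages $I=(\tau_{j-1},\tau_j]$ satisfying its inequality has less than $2/r$ of the total weight. Up to a set of zero weight, this stage is covered by three of the $I_l$. By Minkowski's inequality,
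$$
\frac{r^\alpha}{10}\le\Big(\sum\nolimits_{\tau_{j-1}<t\le\tau_j}\kappa_{j,t}\Big)^{1/2}\le\sum\nolimits_{i:J_i=j}w_i(I).
$$
So $U_{j,l}=\sum_{i:J_i=j}w_i(I_l)\ge r^\alpha/30$ for some $j$ and $l$.

Fix $j$ and $l$, write $w_i=w_i(I_l)$, and let $p=\lceil3/\alpha\rceil$. We have $w_i\le B$ and $\sum_iw_i\le nB/\sqrt r\le rB$. By Theorem~\ref{thm:gdp}, changing at most $p$ elements gives $2pB$-indistinguishable transcripts. These are $(\varepsilon,r^{-2p})$-indistinguishable with $e^\varepsilon=r^{o(1)}$. Therefore, for a tuple $(i_1,\ldots,i_p)$ with $m$ distinct entries, conditioning on their labels gives
$$
\E\prod\nolimits_{a=1}^pw_{i_a}\one\{J_{i_a}=j\}\le r^{-m}\Big(e^\varepsilon\,\E\prod\nolimits_{a=1}^pw_{i_a}+r^{-2p}B^p\Big).
$$
Group the tuples by their pattern of equal entries. There are at most $p^p$ patterns, and $r^{-1}\sum_iw_i^d\le B^d$ for every $d\ge1$. Thus
$$
\E U_{j,l}^p\le(e^\varepsilon p^p+1)B^p=r^{o(1)}.
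$$
Markov's inequality gives $\PP(U_{j,l}\ge r^\alpha/30)\le r^{-3+o(1)}$. A union bound over the $r^2$ pairs $(j,l)$ finishes the proof.
\end{proof}

\section{Proof of the Exponential Bounds}\label{app:exp}

We prove the two halves of Theorem~\ref{thm:exp} in turn.

\subsection{Upper Bound}

Put $V=e^{6n^2B^2}$. Draft the whole transcript as pure noise, with $g=0$, and make the Test queries of Algorithm~\ref{alg} with $a=B$, $\theta=1$ and $L=C(n^2B^2+\log n)$. The identity \eqref{eq:unbiased} still holds. Since $\norm{\bar h}\le nB$, the variable $A_1^\circ$ is $(2n^2B^2+1)$-subgaussian, and $\E\Lambda^2\le\E(W^\circ)^2\le V$.

Repeat the Test queries $m=\lceil10^4V\rceil$ times on the same draft. Let $W$ be the projection of the average of $e^{A_1}\cos A_2$ onto $[0,100V]$. Averaging, projection and clipping contribute to $\E|W-\Lambda|$ at most
$$
\sqrt{V/m}\le0.01,\qquad\E[\Lambda-100V]_+\le0.01,\qquad100V\cdot4nme^{-L}\le0.01,
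$$
respectively. Accept with probability $W/(100V)$, and give up after $\lceil10^3V\rceil$ trials. The acceptance rate is at least $0.97/(100V)$, so by (F3) the TV error is below $1/10$. The total cost is $\mathcal{O}(V^2LB^2)$, which gives the upper bound. \qed

\subsection{Lower Bound}

\textbf{The problem.} We use a variant of the hidden layers problem. Let $s=\lfloor n/2\rfloor$, $N=\lfloor e^{s^2B^2/8}\rfloor$ and $k=2^N$. Draw $t^*$ uniformly from $[k]$, and independent uniform tables $u_1,u_2:([N]^2)^{t^*-1}\to[N]$. The dataset has $s$ copies of $x^{(b)}=(b,t^*,u_b)$ for $b=1,2$, and a dummy if $n$ is odd. The task is to output $w\in([N]^2)^k$ with
$$
w_{t^*}=\big(u_1(w_{<t^*}),u_2(w_{<t^*})\big).
$$
At step $t$, ask $f_t(b,t',u)=B\one\{t'=t\}\mathbf{e}_{(b,u(w_{<t}))}\in\mathbb{R}^{2N}$, and read $w_t$ from the largest coordinate in each half of the answer. This protocol has individual budget $B$. It fails with probability at most $2Ne^{-s^2B^2/4}\le2/N$. Hence any simulation of it succeeds with probability at least $0.8$. Let $R$ be the squared worst-case budget of a simulation, and put $\varrho=1+s^2R$.

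\textbf{Reduction to communication.} Let player $b$ hold $x^{(b)}$. Up to the known contribution of the dummy, each answer is the sum of two messages $sf_t(x^{(b)})+\cN(0,I/2)$. Put $K=\lceil C\varrho^2\rceil$. Using (F1), divide the simulation into at most $K+1$ pieces, each of cost at most $2R/K$ and each ending at a stopping time.

For each piece, the players draft both message sequences as pure noise from public coins. The likelihood ratio of the true messages is a product $\Lambda_1\Lambda_2$, and player $b$ can compute $\Lambda_b$. Player $b$ sends one bit, which accepts with probability $\min\{\Lambda_b,2\}/2$. They repeat until both accept.

Under the true law, $\log\Lambda_b$ is at most $v/2$ plus a $v$-subgaussian variable, where $v=4/(C\varrho)$. So $\PP(\Lambda_b>2)\le e^{-1/(8v)}$. By (F3), the total TV error is at most $2(K+1)e^{-C\varrho/32}\le0.01$ for large $C$. Each draft is accepted with probability at least $1/8$. Stopping after $m=1600(K+1)$ bits therefore loses at most another $0.01$. We obtain a protocol with $m=\mathcal{O}(\varrho^2)$ bits that succeeds with probability at least $0.78$. Fix its coins so that this remains true, and pad it to exactly $m$ bits. The bits determine the output.

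\textbf{The communication bound.} There are at most $2^m$ possible outputs, and hence fewer than $2^m$ positions at which two of them first differ. Fix any other value of $t^*$. Then there is a function $(\beta_1,\beta_2)$ such that every possible output has $w_{t^*}=(\beta_1(p),\beta_2(p))$, where $p=w_{<t^*}$. Success means that $p\in\mathcal{S}_1\cap\mathcal{S}_2$, where $\mathcal{S}_b$ is the set of possible prefixes $p$ with $u_b(p)=\beta_b(p)$. All memberships are independent and have probability $1/N$.

Given any initial part of the communication, the two tables remain independent. Each bit changes only the posterior of its sender's table. Let $\pi_b(p)$ be the posterior probability that $p\in\mathcal{S}_b$, and call $p$ \emph{heavy} for $b$ if $\pi_b(p)\ge\vartheta=e^2/N$. The binary KL divergence from $\pi$ to $1/N$ is at least $\pi\log(\pi N)-\pi$, which is at least $\pi$ when $\pi\ge\vartheta$. The bits carry at most $m$ nats, so at each time
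$$
\E\sum\nolimits_p\pi_b(p)\,\one\{p\text{ is heavy for }b\}\le m.
$$
When $p$ first becomes heavy for either player, the other posterior is below $\vartheta$. Summing over times and players, some element of $\mathcal{S}_1\cap\mathcal{S}_2$ ever becomes heavy with probability at most $2m^2\vartheta$. An output prefix that is never heavy is correct with probability at most $\vartheta^2$. Therefore
$$
0.78\le2^{m-N}+2m^2\vartheta+\vartheta^2 .
$$
This forces $m\ge c\sqrt N$, and so $\varrho\ge cN^{1/4}$. Since $nB$ is large and $s\ge n/3$, we conclude that
$$
\frac{\sqrt R}{B}=\frac{\sqrt{\varrho-1}}{sB}\ge e^{cn^2B^2}.
$$
Finally, $\log k\le N\le e^{n^2B^2}$. \qed

\end{document}
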